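\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Cf}{\mathrm{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\m}{\vartheta}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{Stochastic Modified Flows, Particle Systems and an Elementary Proof of the Diffusion Approximation of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
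\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Gess, Kassing and Konarovskyi that distribution dependent stochastic modified flows approximate stochastic gradient descent with weak order two. The proof does not use the Kolmogorov equation on Wasserstein space and differentiates no stochastic flow. Both dynamics are compared with one explicit function built from an ordinary differential equation, in a norm that does not grow with the number of particles. Fewer derivatives of the coefficients are needed. The original statement requires two corrections, to the drift and to the moments of the noise, and we show by examples that neither can be avoided.
\end{abstract}

\section{Introduction}

For a small learning rate $\eta$, stochastic gradient descent (SGD) stays close to a gradient flow, and a suitable SDE with noise of size $\sqrt\eta$ reproduces its law up to an error of order $\eta^2$ \cite{LTE}. Gess, Kassing and Konarovskyi \cite{GKK} extended this principle to the joint motion of all initial points and to measure dependent coefficients, which arise for wide shallow networks. We prove their main result, \cite[Theorem~3.3]{GKK}, by finite-dimensional calculus.\footnote{All statement numbers and comments concerning \cite{GKK} refer to the arXiv version of February 2023.}

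The setting is the following. Let $\theta_n$, $n\ge0$, be i.i.d.\ samples from a probability measure $\m$ on $\Theta$. Given a drift $V$, a noise $G$ with $\E_\m G(\mu,x,\theta)=0$ and an initial measure $\mu\in\cP_2(\R^d)$, consider the chain
\begin{equation}\label{chain}
\begin{split}
Z_{n+1}(x)&=Z_n(x)+\eta V(\Gamma_n,Z_n(x))+\eta G(\Gamma_n,Z_n(x),\theta_n),\\
Z_0(x)&=x,\qquad \Gamma_n=\Gamma_n(\mu)=\mu\circ Z_n^{-1}.
\end{split}
\end{equation}
It is compared with the distribution dependent stochastic modified flow
\begin{equation}\label{sde}
\begin{split}
dX_t(x)&=(V+\eta B)(\Lambda_t,X_t(x))\,dt+\sqrt\eta\int_\Theta G(\Lambda_t,X_t(x),\theta)\,W(d\theta,dt),\\
X_0(x)&=x,\qquad \Lambda_t=\Lambda_t(\mu)=\mu\circ X_t^{-1},
\end{split}
\end{equation}
where $W$ is a cylindrical Wiener process on $L_2(\m)$ and
\begin{equation}\label{B}
B(\mu,x)=-\frac12\nabla V(\mu,x)V(\mu,x)-\frac12\int_{\R^d}\D V(\mu,x,y)V(\mu,y)\,\mu(dy).
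\end{equation}
Here $\D$ is the Lions derivative, and the $i$th rows of the matrices $\nabla V$ and $\D V$ are the derivatives of $V_i$. We also set
\begin{equation}\label{kappa}
\kappa(\eta)=\sup_{\mu,x}\E_\m\frac{|G(\mu,x,\theta)|^3}{1+\eta|G(\mu,x,\theta)|},\qquad \eta\ge0.
\end{equation}
Thus $\kappa(\eta)\le\kappa(0)$, and $\kappa(0)$ is the supremum of the third moments of $G$.

\begin{theorem}[see Theorem~\ref{main}]\label{intro1}
Let $V\in\Cf_b^{4,4}$, $G\in\tilde\Cf_b^{2,2}$, $\Phi\in\Cf_b^4(\cP_2(\R^d))$ and $T>0$. Then
\[
\sup_{\mu\in\cP_2(\R^d)}\ \sup_{n:\,n\eta\le T}\big|\E\Phi(\Lambda_{n\eta}(\mu))-\E\Phi(\Gamma_n(\mu))\big|\lesssim(1+\kappa(\eta))\,\eta^2 .
\]
In particular, the error is $O(\eta^2)$ if $G$ has bounded third moments.
\end{theorem}

The function classes are those of \cite{GKK}, where the stronger conditions $V\in\Cf_b^{5,5}$ and $G\in\tilde\Cf_b^{4,4}$ are imposed. We now describe the two steps of the proof and then compare the two statements.

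\textbf{(1) An explicit substitute for the Kolmogorov equation:} The argument in \cite{GKK} requires four bounded Lions derivatives of $\mu\mapsto\E\Phi(\Lambda_t(\mu))$. This is its hardest ingredient, since the stochastic flow must be differentiated repeatedly in space and in the measure. It is stated in \cite[Proposition~2.5]{GKK} and referred to an adaptation of \cite{Wang}. The smallness of the noise makes it unnecessary. In finite dimensions the generator has the form $\cL_1+\eta\cL_2$, where $\cL_1$ generates a deterministic flow $\varphi_t$. For a test function $f$, put
\[
w_t=f\circ\varphi_t+\eta\int_0^t\big(\cL_2(f\circ\varphi_s)\big)\circ\varphi_{t-s}\,ds .
\]
It\^o's formula shows that $\E f(X_t)$ is close to $w_t$, and Taylor's formula shows that $\E f(Z_n)$ is close to $w_{n\eta}$.

\textbf{(2) Reduction to finitely many particles:} If $\mu$ is an empirical measure of $N$ points, then \eqref{chain} and \eqref{sde} are a Markov chain and an SDE in $\R^{dN}$. We measure a function by the \emph{sum} of the suprema of its partial derivatives, and a vector field by the \emph{largest} such norm of a component. With this choice no constant in step (1) depends on $N$. General $\mu$ are then reached by continuity alone.

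\textbf{(3) Two corrections of the statement:} In \cite[Theorem~3.3]{GKK} the bound $O(\eta^2)$ is asserted with only second moments of $G$, and with $B$ replaced by
\begin{equation}\label{Bcirc}
B^\circ(\mu,x)=-\frac14\nabla|V(\mu,x)|^2-\frac14\int_{\R^d}\D|V(\mu,x)|^2(y)\,\mu(dy).
\end{equation}
Read literally, this assertion is false, for each of the two reasons separately. Its proof uses $\kappa(0)<\infty$ to bound a third-order Taylor remainder, and it uses $B^\circ=B$ to compute $\cL_1^2$. Whenever these two conditions hold, Theorem~\ref{intro1} gives exactly the conclusion of \cite[Theorem~3.3]{GKK}. The next result shows that both changes are forced.

\begin{theorem}[see Corollary~\ref{iff} and Examples~\ref{exdrift} and~\ref{extail}]
If $\kappa(0)<\infty$, then the equation with $B^\circ$ has weak order two if and only if $B^\circ=B$. This equality holds for $V=-\nabla R(x)$, but not in general. If $\kappa(0)=\infty$, order two can fail even for $V=0$, and the rate $(1+\kappa(\eta))\eta^2$ cannot be improved in general.
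\end{theorem}

\textbf{Overview of the literature.} Stochastic modified equations for SGD are due to Li, Tai and E \cite{LTE}. The correction \eqref{B} is the mean-field form of the classical modified vector field of Euler's method \cite[Chapter~IX]{HLW}. Later second-order results cover manifolds \cite{GKR}, Hilbert spaces \cite{CLNY} and SGD over probability measures \cite{OLY}. The last paper compares SGD with a Gaussian scheme in discrete time. It assumes bounded third moments and a stability bound for the derivatives of propagated test functions.

The work closest to step (1) is that of Feng, Gao, Li, Liu and Lu \cite{FGLLL}. They use the same function $w$, observe that it solves the Kolmogorov equation up to $O(\eta^2)$, and compare it with SGD by a telescoping sum. Their aim is a uniform-in-time estimate in a fixed dimension, for locally strongly convex $\Cf^7$ losses and $\Cf^6$ test functions. Related expansions go back to Talay and Tubaro \cite{TT}, and Ankirchner and Perko \cite{AP} computed linear error terms for SGD of the kind appearing in \eqref{linear} below. As for step (2), the derivative formula for functions of empirical measures is standard \cite[Chapter~5]{CD}. Haji-Ali, Hoel and Tempone \cite{HHT} used sums of suprema of partial derivatives to prove weak propagation of chaos without a master equation, by estimating variations of the stochastic particle flow. The contribution here is to combine the two ideas, so that the only flow to be differentiated is a deterministic one in $\R^{dN}$.

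\textbf{The paper is organized as follows:} Section~\ref{sec2} introduces the norms and relates functions of measures to functions of particles. Section~\ref{sec3} proves the finite-dimensional comparison and deduces the main result, Theorem~\ref{main}. It ends with the application to SGD and the examples. Apart from textbook calculus and probability, we quote only the well-posedness of \eqref{sde}, which is needed to state the theorem.

\section{Dimension-free calculus and stochastic modified flows}\label{sec2}

In this section we collect three elementary lemmas. We write $\cP_2=\cP_2(\R^d)$ for the probability measures with finite second moment and $\cW_2$ for the quadratic Wasserstein distance. As in \cite{GKK}, the space $H=L_2(\m)$ is assumed to be separable.

The Lions derivative $\D F(\mu,\cdot)$ of a function $F$ on $\cP_2$ is defined by
\[
F(\mu\circ(\mathrm{id}+\xi)^{-1})=F(\mu)+\int_{\R^d}\D F(\mu,y)\xi(y)\,\mu(dy)+o(\|\xi\|_{L_2(\mu)}).
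\]
A function $F(\mu,z)$ of a measure and a Euclidean variable belongs to $\Cf_b^{k,k}$ if $F$ and all its derivatives of total order at most $k$ exist, are bounded and are jointly continuous. The derivatives are formed with $\D$ and with gradients in all Euclidean variables, including those created by $\D$. If there is no variable $z$, we write $\Cf_b^k(\cP_2)$. A function $F(\mu,z,\theta)$ belongs to $\tilde\Cf_b^{k,k}$ if $F(\cdot,\cdot,\theta)\in\Cf_b^{k,k}$ for $\m$-a.e.\ $\theta$, and $F$ and these derivatives are bounded and continuous as $H$-valued maps. We discard the exceptional null set of $\theta$. Vector-valued functions are treated componentwise.

\subsection{Dimension-free calculus}

For $f\in\Cf_b^k(\R^m)$ with values in $\R$ or in $H$, let $|f(x)|$ be the norm of the value and set
\[
[f]_j=\sum_{i_1,\dots,i_j=1}^m\ \sup_{x\in\R^m}|\partial_{i_1}\cdots\partial_{i_j}f(x)|,\qquad \|f\|_k=\sum_{j=0}^k[f]_j .
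\]
The definition and the Leibniz rule give
\begin{equation}\label{rules}
\|f\|_{k+1}=\|f\|_0+\sum_{i=1}^m\|\partial_if\|_k,\qquad \|fg\|_k\le2^k\|f\|_k\|g\|_k ,
\end{equation}
where $fg$ may also be the scalar product in $H$.

\begin{lemma}\label{flow}
Let $v:\R^m\to\R^m$ satisfy $\max_i\|v_i\|_4\le K$, and let $\varphi_t$ be the flow of $\dot x=v(x)$. There is a constant $C$, depending only on $K$ and $T$, such that
\[
\|f\circ\varphi_t\|_k\le C\|f\|_k,\qquad f\in\Cf_b^k(\R^m),\quad 0\le k\le4,\quad t\in[0,T].
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. By smooth dependence on initial data, the spatial derivatives of $\varphi_t$ of orders $1\le k\le4$ are continuous in $(t,x)$, and $\rho_k(t)=\max_j[\varphi_{t,j}]_k$ is bounded on $[0,T]$. We need a bound independent of $m$. The chain rule reads
\[
\partial_{i_1}\cdots\partial_{i_k}(f\circ\varphi_t)=\sum_\pi\sum_{j_1,\dots,j_r}(\partial_{j_1}\cdots\partial_{j_r}f)\circ\varphi_t\ \prod_{l=1}^r\partial_{\pi_l}\varphi_{t,j_l},
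\]
where $\pi=\{\pi_1,\dots,\pi_r\}$ runs over the partitions of $\{1,\dots,k\}$ and $\partial_{\pi_l}=\prod_{q\in\pi_l}\partial_{i_q}$. Take suprema, sum over $i_1,\dots,i_k$, and then sum over $j_1,\dots,j_r$. This yields
\begin{equation}\label{faa}
[f\circ\varphi_t]_k\le\|f\|_k\sum_\pi\prod_{l=1}^r\rho_{|\pi_l|}(t)=\|f\|_k\big(\rho_k(t)+Q_k(t)\big),
\end{equation}
where $Q_1=0$ and $Q_k$ is a universal polynomial in $\rho_1,\dots,\rho_{k-1}$. Since $\varphi_{t,j}(x)=x_j+\int_0^tv_j(\varphi_s(x))\,ds$, the choice $f=v_j$ gives
\[
\rho_k(t)\le1+K\int_0^t\big(\rho_k(s)+Q_k(s)\big)\,ds .
\]
Gronwall's lemma bounds $\rho_1,\dots,\rho_4$ successively in terms of $K$ and $T$. The claim follows from \eqref{faa}.
\end{proof}

For $\bx=(x^1,\dots,x^N)\in\R^{dN}$ let $\mu_\bx=\frac1N\sum_j\delta_{x^j}$. By the law of large numbers, empirical measures of i.i.d.\ samples from $\mu\in\cP_2$ converge to $\mu$ in $\cW_2$ almost surely. In particular, the measures $\mu_\bx$ are dense in $\cP_2$.

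\begin{lemma}\label{proj}
Let $k\ge1$, $r\ge0$, and let $F$ be a function of $(\mu,z^1,\dots,z^r)\in\cP_2\times\R^{dr}$ of class $\Cf_b^{k,k}$ or $\tilde\Cf_b^{k,k}$. In the second case regard $F$ as $H$-valued.
\begin{enumerate}
\item[(i)] The function $\hat F(\bx)=F(\mu_\bx,x^{i_1},\dots,x^{i_r})$ belongs to $\Cf_b^k(\R^{dN})$, with
\begin{equation}\label{grad}
\nabla_{x^j}\hat F(\bx)=\frac1N\D F(\mu_\bx,x^{i_1},\dots,x^{i_r},x^j)+\sum_{l:\,i_l=j}\nabla_{z^l}F(\mu_\bx,x^{i_1},\dots,x^{i_r}).
\end{equation}
Moreover, $\|\hat F\|_k$ is bounded independently of $N$ and $i_1,\dots,i_r$.
\item[(ii)] $F$ is Lipschitz continuous on $\cP_2\times\R^{dr}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the points $x^j$ are distinct, every displacement of $\bx$ has the form $(\xi(x^j))_j$. By the definition of $\D$, the map $\bx\mapsto F(\mu_\bx,z)$ is then differentiable at $\bx$, with partial gradients $\frac1N\D F(\mu_\bx,z,x^j)$. On a segment $\bx_s=\bx+s(\by-\bx)$ starting at such an $\bx$, each pair of points collides at most once. Hence
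\begin{equation}\label{ftc}
F(\mu_\by,z)-F(\mu_\bx,z)=\frac1N\sum_{j=1}^N\int_0^1\D F(\mu_{\bx_s},z,x_s^j)(y^j-x^j)\,ds .
\end{equation}
By continuity this holds for all $\bx,\by$. For $F\in\tilde\Cf_b^{k,k}$, both \eqref{ftc} and the fundamental theorem of calculus in $z$ hold for every $\theta$. They therefore hold in $H$, where their integrands are continuous. In either case $(\bx,z)\mapsto F(\mu_\bx,z)$ is $\Cf^1$, and \eqref{grad} follows.

Each term in \eqref{grad} is a function of the same form as $\hat F$, with $k-1$ in place of $k$. The weights of these terms, summed over $j$, add up to $N\cdot\frac1N+r=1+r$. So (i) follows from the first identity in \eqref{rules} by induction on $k$, starting from $\|\hat F\|_0\le\sup|F|$.

By \eqref{ftc}, $|F(\mu_\by,z)-F(\mu_\bx,z)|\le\frac CN\sum_j|y^j-x^j|$. Sample $(x^j,y^j)$ independently from an optimal coupling of $\mu$ and $\nu$, and let $N\to\infty$. This gives $|F(\nu,z)-F(\mu,z)|\le C\cW_2(\mu,\nu)$. Since $\nabla_zF$ is bounded, (ii) follows.
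\end{proof}

\subsection{Stochastic modified flows}

Let $V\in\Cf_b^{2,2}$ and $G\in\tilde\Cf_b^{1,1}$. By Lemma~\ref{proj}(ii), the functions $V$, $\nabla V$, $\D V$ and the $H$-valued function $G$ are bounded and Lipschitz. Products and integration against $\mu(dy)$ preserve these properties, so $B$ and $B^\circ$ have them too. For bounded Lipschitz coefficients and every $\mu\in\cP_2$, equation \eqref{sde} has a unique strong solution $X_t(\mu,x)$, which is continuous in $(t,x)$ and for which $\Lambda_t(\mu)$ is continuous in $\cP_2$ \cite[Theorem~2.9 of the arXiv version]{GGK}. About the dependence on $\mu$ we need only the following.

\begin{lemma}\label{cont}
Let $\Phi:\cP_2\to\R$ be bounded and Lipschitz. For fixed $\eta$, $t$ and $n$, the functions $\E\Phi(\Lambda_t(\mu))$ and $\E\Phi(\Gamma_n(\mu))$ are continuous in $\mu\in\cP_2$.
\end{lemma}

\begin{proof}
Let $\chi$ be an optimal coupling of $\mu$ and $\nu$, and put
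\[
e(s)=\E\int|X_s(\mu,x)-X_s(\nu,y)|^2\,\chi(dx,dy).
\]
This function is locally bounded because the coefficients are bounded. Pushing $\chi$ forward shows that $\E\cW_2^2(\Lambda_s(\mu),\Lambda_s(\nu))\le e(s)$. It\^o's isometry and the Lipschitz bounds therefore give $e(s)\le3e(0)+C\int_0^se(r)\,dr$ for $s\le t$. By Gronwall's lemma $e(t)\le C\cW_2^2(\mu,\nu)$, which proves the first claim.

For each $\theta$, the function $G(\cdot,\cdot,\theta)$ is Lipschitz by Lemma~\ref{proj}(ii). Pushing $\chi$ forward again shows that one step of \eqref{chain} is a Lipschitz map of $\cP_2$. Thus $\Gamma_n(\mu)$ is continuous in $\mu$ for fixed $\theta_0,\dots,\theta_{n-1}$, and dominated convergence applies.
\end{proof}

\section{Diffusion approximation via the deterministic flow}\label{sec3}

We now prove the theorems from the introduction, beginning with a form of Taylor's formula. Let $\psi(r)=r^3/(1+r)$ for $r\ge0$. This function is increasing, and it is convex since $\psi''(r)=2-2(1+r)^{-3}$. It satisfies $r^2\min(1,r)\le2\psi(r)$ and $\psi(2r)\le8\psi(r)$, and hence $\psi(r+s)\le4\psi(r)+4\psi(s)$.

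\begin{lemma}\label{taylor}
Let $u\in\Cf_b^3(\R^m)$, $x\in\R^m$, and let $\Delta$ be a square integrable random vector. Then
\[
\E\Big|u(x+\Delta)-u(x)-\Delta\cdot\nabla u(x)-\tfrac12\Delta\otimes\Delta:\nabla^2u(x)\Big|\le6\|u\|_3\max_i\E\psi(|\Delta_i|).
\]
\end{lemma}

With $r^3$ in place of $\psi(r)$, which suffices when $\kappa(0)<\infty$, this is just H\"older's inequality applied to the usual remainder.

\begin{proof}
The remainder equals
\[
\sum_{i,j}\Delta_i\Delta_j\int_0^1(1-s)\big[\partial_i\partial_ju(x+s\Delta)-\partial_i\partial_ju(x)\big]\,ds .
\]
Fix $i,j$ with $c_{ij}:=\|\partial_i\partial_ju\|_1>0$. Let $Y=\sum_kp_k|\Delta_k|$ with $p_k=\|\partial_k\partial_i\partial_ju\|_0/c_{ij}$, so that $\sum_kp_k\le1$. The bracket is bounded in absolute value by $2c_{ij}\min(1,Y)$. The $(i,j)$ term is therefore bounded by
\[
c_{ij}|\Delta_i||\Delta_j|\min(1,Y)\le2c_{ij}\,\psi\big(\max(|\Delta_i|,|\Delta_j|,Y)\big)\le2c_{ij}\big(\psi(|\Delta_i|)+\psi(|\Delta_j|)+\psi(Y)\big).
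\]
By convexity, $\psi(Y)\le\sum_kp_k\psi(|\Delta_k|)$. Take expectations and use $\sum_{i,j}c_{ij}\le\|u\|_3$.
\end{proof}

Next we compare the two dynamics in $\R^m$. Let $f:\R^m\to\R$ and $v,b:\R^m\to\R^m$, and let $g:\R^m\times\Theta\to\R^m$ be measurable with $\E_\m g(x,\theta)=0$. Regarding $g_i$ as $H$-valued, assume that
\begin{equation}\label{K}
\|f\|_4,\ \|v_i\|_4,\ \|b_i\|_2,\ \|g_i\|_2\le K,\qquad i=1,\dots,m .
\end{equation}
Starting from $\mathbf Z_0=\mathbf X_0=x\in\R^m$, define
\begin{equation}\label{finite}
\begin{split}
\mathbf Z_{n+1}&=\mathbf Z_n+\eta v(\mathbf Z_n)+\eta g(\mathbf Z_n,\theta_n),\\
d\mathbf X_t&=(v+\eta b)(\mathbf X_t)\,dt+\sqrt\eta\int_\Theta g(\mathbf X_t,\theta)\,W(d\theta,dt).
\end{split}
\end{equation}
The generator of $\mathbf X$ is $\cL_1+\eta\cL_2$, where
\[
\cL_1=v\cdot\nabla,\qquad \cL_2=b\cdot\nabla+\tfrac12a:\nabla^2,\qquad a=\E_\m[g\otimes g].
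\]
With $\varphi_t$ the flow of $v$, set
\begin{equation}\label{w}
u_t=f\circ\varphi_t,\qquad h_t=\int_0^t(\cL_2u_s)\circ\varphi_{t-s}\,ds,\qquad w_t=u_t+\eta h_t .
\end{equation}

\begin{proposition}\label{core}
Assume \eqref{K}. There is a constant $C$, depending only on $K$ and $T$, such that for all $x\in\R^m$ and $\eta>0$ the following holds.
\begin{enumerate}
\item[(i)] For $t\le T$, one has $|\E f(\mathbf X_t)-w_t(x)|\le C\eta^2$.
\item[(ii)] Suppose that $b=-\frac12(v\cdot\nabla)v$ and that $\E_\m\psi(\eta|g_i(y,\theta)|)\le\kappa\eta^3$ for all $i$ and $y$. Then, for $n\eta\le T$, one has $|\E f(\mathbf Z_n)-w_{n\eta}(x)|\le C(1+\kappa)\eta^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
All constants, including those in $O(\cdot)$, depend only on $K$ and $T$. By \eqref{rules} we have $\|a_{ij}\|_2\le4K^2$ and
\begin{equation}\label{ops}
\|\cL_1F\|_k\le C\|F\|_{k+1},\qquad\|\cL_2F\|_k\le C\|F\|_{k+2},\qquad k\le2 .
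\end{equation}
Lemma~\ref{flow}, used with $k=4$ and then with $k=2$, gives
\begin{equation}\label{uh}
\|u_t\|_4+\|h_t\|_2\le C,\qquad t\le T .
\end{equation}
The derivatives occurring in \eqref{uh} are continuous in $(t,x)$. Differentiating $F\circ\varphi_{t+s}=(F\circ\varphi_t)\circ\varphi_s$ at $s=0$ shows that $\partial_t(F\circ\varphi_t)=\cL_1(F\circ\varphi_t)$ for $F\in\Cf^1$. Therefore
\begin{equation}\label{transport}
\partial_tu=\cL_1u,\qquad\partial_th=\cL_1h+\cL_2u,\qquad w_0=f .
\end{equation}

(i) By \eqref{transport}, $(\cL_1+\eta\cL_2-\partial_t)w=\eta^2\cL_2h$. It\^o's formula for $s\mapsto w_{t-s}(\mathbf X_s)$, together with \eqref{ops} and \eqref{uh}, yields
\[
\E f(\mathbf X_t)-w_t(x)=\eta^2\int_0^t\E(\cL_2h_{t-s})(\mathbf X_s)\,ds=O(\eta^2).
\]

(ii) We expand $w$ once in time and once in space. By \eqref{transport}, $\partial_t^2u=\cL_1^2u$ and
\[
\partial_t^3u=\cL_1^3u,\qquad\partial_t^2h=\cL_1^2h+\cL_1\cL_2u+\cL_2\cL_1u .
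\]
The last two functions are $O(1)$ by \eqref{ops} and \eqref{uh}. The choice of $b$ says precisely that $\frac12\cL_1^2+\cL_2=\frac12(v\otimes v+a):\nabla^2$. Expanding $u$ to second order and $h$ to first order in time, we get for $t+\eta\le T$
\begin{equation}\label{time}
w_{t+\eta}=w_t+\eta\cL_1w_t+\frac{\eta^2}2(v\otimes v+a):\nabla^2u_t+O(\eta^3).
\end{equation}

Now fix $y\in\R^m$ and let $\Delta=\eta v(y)+\eta g(y,\theta)$. Then
\[
\E\Delta=\eta v(y),\qquad\E[\Delta\otimes\Delta]=\eta^2(v\otimes v+a)(y),\qquad\E\psi(|\Delta_i|)\le4(K^3+\kappa)\eta^3 .
\]
Expand $u_t(y+\Delta)$ by Lemma~\ref{taylor}. Expand $h_t(y+\Delta)$ to first order, where the expected remainder is at most $[h_t]_2\max_{i,j}\E|\Delta_i\Delta_j|=O(\eta^2)$. This gives
\begin{equation}\label{space}
\E w_t(y+\Delta)=\Big(w_t+\eta\cL_1w_t+\frac{\eta^2}2(v\otimes v+a):\nabla^2u_t\Big)(y)+O\big((1+\kappa)\eta^3\big).
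\end{equation}

By \eqref{time} and \eqref{space}, $\E w_t(y+\Delta)-w_{t+\eta}(y)=O((1+\kappa)\eta^3)$ uniformly in $y$. Since $\theta_k$ is independent of $\mathbf Z_k$, the same bound holds for each of the $n\le T/\eta$ terms in
\[
\E f(\mathbf Z_n)-w_{n\eta}(x)=\sum_{k=0}^{n-1}\E\big[w_{(n-k-1)\eta}(\mathbf Z_{k+1})-w_{(n-k)\eta}(\mathbf Z_k)\big].\qedhere
\]
\end{proof}

The main result follows by applying this to particle systems.

\begin{theorem}\label{main}
Let $V\in\Cf_b^{4,4}(\cP_2\times\R^d)$ and $G\in\tilde\Cf_b^{2,2}(\cP_2\times\R^d)$, with $\E_\m G(\mu,x,\theta)=0$ for all $\mu,x$. Let $\Gamma_n$, $\Lambda_t$ and $\kappa$ be given by \eqref{chain}--\eqref{kappa}. For every $\Phi\in\Cf_b^4(\cP_2)$ and $T>0$ there is a constant $C$ such that, for all $\eta>0$,
\begin{equation}\label{mainest}
\sup_{\mu\in\cP_2}\ \sup_{n:\,n\eta\le T}\big|\E\Phi(\Lambda_{n\eta}(\mu))-\E\Phi(\Gamma_n(\mu))\big|\le C(1+\kappa(\eta))\,\eta^2 .
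\end{equation}
If $\sup_{\mu,x}\E_\m|G(\mu,x,\theta)|^3<\infty$, the right-hand side is at most $C'\eta^2$ with $C'$ independent of $\eta$.
\end{theorem}

\begin{proof}
On $\R^{dN}$ define
\begin{equation}\label{lift}
f(\bx)=\Phi(\mu_\bx),\qquad v(\bx)=\big(V(\mu_\bx,x^i)\big)_{i\le N},\qquad g(\bx,\theta)=\big(G(\mu_\bx,x^i,\theta)\big)_{i\le N},
\end{equation}
and let $b=-\frac12(v\cdot\nabla)v$. By Lemma~\ref{proj}(i), and by \eqref{rules} for $b$, condition \eqref{K} holds with $K$ independent of $N$. By \eqref{grad}, the $i$th block of $b(\bx)$ equals
\[
-\frac12\nabla V(\mu_\bx,x^i)V(\mu_\bx,x^i)-\frac1{2N}\sum_{j=1}^N\D V(\mu_\bx,x^i,x^j)V(\mu_\bx,x^j)=B(\mu_\bx,x^i).
\]
Hence, for $\mu=\mu_\bx$, the vectors $\mathbf Z_n=(Z_n(x^i))_{i\le N}$ and $\mathbf X_t=(X_t(x^i))_{i\le N}$ solve \eqref{finite}, and
\[
\Phi(\Gamma_n(\mu_\bx))=f(\mathbf Z_n),\qquad\Phi(\Lambda_t(\mu_\bx))=f(\mathbf X_t).
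\]
Since $\psi$ is increasing, Proposition~\ref{core} applies with $\kappa=\kappa(\eta)$. Its two parts give the bound in \eqref{mainest} for all empirical measures, with $C$ independent of $N$ and $\bx$. These measures are dense, so Lemma~\ref{cont} extends the bound to all $\mu\in\cP_2$.
\end{proof}

For ordinary SGD we recover the estimates for one-point and multi-point motions in \cite[Corollaries~3.5 and~3.6]{GKK}, with the moment condition made explicit.

\begin{corollary}\label{sgd}
Let $\tilde R(\cdot,\theta)\in\Cf_b^5(\R^d)$ be losses with $\E_\m\|\tilde R(\cdot,\theta)\|_5^2<\infty$ and $\sup_x\E_\m|\nabla\tilde R(x,\theta)|^3<\infty$. Put $R=\E_\m\tilde R$, $V=-\nabla R$ and $G=\nabla R-\nabla\tilde R$. Then $B=B^\circ=-\frac14\nabla|\nabla R|^2$, and the left-hand side of \eqref{mainest} is $O(\eta^2)$. Moreover, for $f\in\Cf_b^4(\R^{dN})$ and $n\eta\le T$,
\[
\big|\E f(X_{n\eta}(x^1),\dots,X_{n\eta}(x^N))-\E f(Z_n(x^1),\dots,Z_n(x^N))\big|\le C\|f\|_4\,\eta^2,
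\]
where $C$ is independent of $N$, $f$, $\eta$, $n$ and $x^1,\dots,x^N$.
\end{corollary}

\begin{proof}
The formula for $B$ holds because $\D V=0$ and $\nabla V$ is symmetric. By dominated convergence, $V$ and $G$ satisfy the assumptions of Theorem~\ref{main}, and $\kappa(0)<\infty$. For the last claim, normalize $\|f\|_4=1$ and apply Proposition~\ref{core} to this $f$, with $v$ and $g$ from \eqref{lift}.
\end{proof}

It remains to justify the two corrections. Let $\Lambda_t^\circ$ denote the solution of \eqref{sde} with $B^\circ$ in place of $B$.

\begin{corollary}\label{iff}
Under the assumptions of Theorem~\ref{main}, let $\kappa(0)<\infty$. Then \eqref{mainest} holds with $\Lambda^\circ$ in place of $\Lambda$, for all $\Phi\in\Cf_b^4(\cP_2)$ and $T>0$, if and only if $B^\circ=B$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{main}. For necessity, fix $N$, keep the notation of its proof, and let $b^\circ(\bx)=(B^\circ(\mu_\bx,x^i))_{i\le N}$. This field is of class $\Cf_b^2$ by Lemma~\ref{proj}(i). Apply Proposition~\ref{core}(i) with $b^\circ$ and Proposition~\ref{core}(ii) with $b$. For $\eta=t/n$ we get
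\begin{equation}\label{linear}
\E\Phi(\Lambda_t^\circ(\mu_\bx))-\E\Phi(\Gamma_n(\mu_\bx))=\eta\int_0^t\big((b^\circ-b)\cdot\nabla u_s\big)(\varphi_{t-s}(\bx))\,ds+O(\eta^2).
\end{equation}
If the left-hand side is $O(\eta^2)$ as $n\to\infty$, the integral vanishes. Dividing it by $t$ and letting $t\to0$ gives $(b^\circ-b)(\bx)\cdot\nabla f(\bx)=0$.

Take distinct points $x^i$ and $\Phi(\mu)=\int\phi\,d\mu$, with $\phi$ smooth, supported near $x^1$, and with $\nabla\phi(x^1)$ arbitrary. It follows that $B^\circ(\mu_\bx,x^1)=B(\mu_\bx,x^1)$. As $N$ varies, such pairs $(\mu_\bx,x^1)$ are dense in $\cP_2\times\R^d$, because one prescribed atom is negligible for large $N$. By continuity, $B^\circ=B$.
\end{proof}

The next two examples satisfy all hypotheses of \cite[Theorem~3.3]{GKK} and violate its conclusion. They can be checked independently of the results above. In both, $T=1$ and $\eta=1/n$.

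\begin{example}\label{exdrift}
Let $d=2$, $G=0$ and $V(x)=(0,\sin x_1)$. Then $B=0$, whereas $B^\circ(x)=(-\frac14\sin2x_1,0)$. Take $\mu=\delta_{(\pi/4,0)}$ and $\Phi(\nu)=\int\sin x_1\,\nu(dx)$. The first coordinate of the chain stays at $\pi/4$. Under the equation with $B^\circ$ it solves $\dot x_1=-\frac\eta4\sin2x_1$, so at time $1$ it equals $\frac\pi4-\frac\eta4+O(\eta^2)$. Thus
\[
\E\Phi(\Gamma_n)-\E\Phi(\Lambda_1^\circ)=\frac{\sqrt2}8\,\eta+O(\eta^2).
\]
\end{example}

\begin{example}\label{extail}
Let $d=1$, $V=0$ and $G(\mu,x,\theta)=\theta$, where $\m$ has density $\frac p2|\theta|^{-p-1}$ on $\{|\theta|\ge1\}$ and $2<p<3$. Then $B=B^\circ=0$ and $\sigma^2=\E_\m\theta^2<\infty$, so $G\in\tilde\Cf_b^{k,k}$ for every $k$. We have
\[
\E_\m\cos(\eta\theta)-1+\frac{\sigma^2\eta^2}2=p\,\eta^p\int_\eta^\infty\Big(\cos s-1+\frac{s^2}2\Big)\frac{ds}{s^{p+1}}=(c+o(1))\,\eta^p
\]
with $0<c<\infty$. Take $\mu=\delta_0$ and $\Phi(\nu)=\int\cos x\,\nu(dx)$. Here $Z_n(0)=\eta\sum_{k<n}\theta_k$, and $X_1(0)$ is centred Gaussian with variance $\sigma^2\eta$. Therefore
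\[
\E\Phi(\Gamma_n)-\E\Phi(\Lambda_1)=\big(\E_\m\cos(\eta\theta)\big)^n-e^{-\sigma^2\eta/2}=(c+o(1))\,\eta^{p-1},
\]
which is not $O(\eta^2)$. On the other hand,
\[
\kappa(\eta)=p\,\eta^{p-3}\int_\eta^\infty\frac{s^{2-p}}{1+s}\,ds\asymp\eta^{p-3}.
\]
So \eqref{mainest} gives the exact order of the error.
\end{example}

\begin{remark}
For the shallow networks in \cite{GKK}, $V(\mu,x)=\nabla F(x)-\int\nabla_xJ(x,y)\,\mu(dy)$ with a symmetric kernel $J$. Then $\nabla V$ is symmetric and $\D V(\mu,x,y)=\D V(\mu,y,x)^\top$, so \eqref{B} becomes
\[
B(\mu,x)=-\frac14\nabla|V(\mu,x)|^2-\frac14\int_{\R^d}\D|V(\mu,y)|^2(x)\,\mu(dy).
\]
This is \eqref{Bcirc} with $x$ and $y$ interchanged in the integrand, and with this reading Theorem~\ref{main} applies to the equation proposed there. The interchange matters. One datum with label $0$ and neuron output $\sin x$ gives $V(\mu,x)=-\cos x\int\sin y\,\mu(dy)$. At $x=0$ and $\mu=\frac12(\delta_0+\delta_{\pi/3})$ one finds $B-B^\circ=\sqrt3/64$.
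\end{remark}

\end{document}
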